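# A Short Proof of the Limit Theorem for Averaged Policy Gradient in Noisy Linear Quadratic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged policy gradient iterates are natural estimators of the optimal policy in finite-horizon linear quadratic reinforcement learning (LQ RL). Pan, Lu, Wang, Li, Jiang and Kong gave a central limit theorem for these averages in the model-based setting, following the method of Polyak and Juditsky. We give a short, elementary proof. The sampled gradient vanishes identically at the optimum, so the covariance in the theorem is zero, and it is enough to prove that the errors are almost surely summable. This follows from one norm inequality, one telescoping sum and backward induction over the horizon. The proof uses only second moments, allows every initial policy and every step-size exponent in $(0,1)$, and includes the coupling between stages. It also shows that the averaged error, multiplied by $n$, converges almost surely. We record the consequences for the online bootstrap and give a companion result for the model-free method.

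**Keywords:** Policy gradient, Polyak–Ruppert averaging, Linear quadratic control, Online bootstrap

## 1 Introduction

Reinforcement learning (RL) produces policies from random observations, so a learned policy is a statistical estimate. Assessing its reliability requires the size and the distribution of its error. The linear quadratic problem is a useful test case, because both the optimal policy and the policy gradient (PG) have explicit formulas.

Pan et al. [13] study this question over a finite horizon. Their main limit theorem [13, Theorem 5.4] states that the model-based PG iterates satisfy

$$
\frac1{\sqrt n}\sum_{\ell=1}^n\operatorname{vec}\{K_t^\ell-K_t^\star\}\xrightarrow{d}\mathcal N(0,G_t^{-1}S_tG_t^{-1}),
$$

where $S_t$ measures the gradient noise at the optimal gain $K_t^\star$. They base their proof on the method of Polyak and Juditsky [14]. That method establishes convergence of the iterates, linearizes the recursion, estimates products of matrices and applies a martingale central limit theorem.

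The Riccati equation, however, gives $S_t=0$. The theorem therefore asserts that the normalized sum tends to zero. This still needs proof. The stages are coupled nonlinearly, the sampled gradient may have infinite variance away from the optimum, and the squared step sizes need not be summable. We treat all three points in one direct argument.

### 1.1 Main Contribution

Our contributions are as follows.

1. We prove [13, Theorem 5.4] by showing that $\sum_\ell\|K_t^\ell-K_t^\star\|<\infty$ almost surely. **The complete proof is Lemma 3.1 together with Appendix A.** It has no separate consistency step and no estimates of matrix products. It invokes no martingale limit theorem and no theorem of stochastic approximation.

2. We derive several complements, none of which is needed for the main proof. These concern the objective loss, on-policy sampling, the bootstrap and the zeroth-order method. Some related statements of [13] need correction, and we identify them where they arise.

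Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 states the results, Section 5 gives two scalar examples, and Section 6 concludes. The proofs of the limit theorems are in the appendices.

### 1.2 Related Work

Global convergence of PG for linear quadratic control was proved by Fazel et al. [5], and for the noisy finite-horizon problem by Hambly, Xu and Yang [7]. The control identities used below are standard in that literature. Li and Xie [10] give high-probability guarantees for stochastic PG over an infinite horizon. Klein, Weissmann and Döring [8] use backward induction to train finite-horizon policies one stage at a time. Here the stages are updated together, and the induction occurs only in the analysis.

For the central limit theorem for averaging, see [14] and the recent exposition by Chewi [3]. Butyrin et al. [2] obtain sharp Gaussian approximations for linear recursions, including the step-size exponent $\alpha=1/2$. They assume bounded coefficients and a nonsingular noise covariance. Kouritzin and Sadeghi [9] allow heavy-tailed coefficients $A_k$, but require $n^{-\alpha}\sum_{k\le n}(A_k-\mathbb EA_k)\to0$. The assumptions of [13] imply neither set of conditions.

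It is well known that stochastic gradient descent converges faster when its noise vanishes at the optimum [1, 11, 12]. If the states had fourth moments and the value matrices were frozen at their optimal values, the usual mean-square argument would suffice once $S_t=0$ is observed. To work with second moments, we estimate the norm of the error instead of its square. Low moments have been used for this purpose before, for example in [6, 16]. Our telescoping step is a simple case of the almost-supermartingale argument of Robbins and Siegmund [15], which we prove directly. What we add is the observation of degeneracy and the use of summability as a property that passes from each stage to the preceding one.

## 2 Problem formulation

A policy is a sequence $\boldsymbol K=(K_0,\dots,K_{T-1})$ of $p\times d$ matrices. It generates states and actions by

$$
x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad u_t=-K_tx_t .
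$$

The cost of one trajectory and the objective are

$$
c(\boldsymbol K)=\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T,
\qquad C(\boldsymbol K)=\mathbb E\,c(\boldsymbol K).
$$

**Assumption 2.1 (Cost and noise).** All $Q_t$ and $R_t$ are symmetric positive definite. The $\omega_t$ are i.i.d., centered and independent of $x_0$. The matrices $\mathbb E[x_0x_0^\top]$ and $\mathbb E[\omega_0\omega_0^\top]$ are finite and positive definite.

### 2.1 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and use $\|\cdot\|$ for the Frobenius norm, which is submultiplicative. Starting from $P_T^\star=Q_T$, the Riccati recursion defines

$$
H_t=R_t+B^\top P_{t+1}^\star B,\qquad
K_t^\star=H_t^{-1}B^\top P_{t+1}^\star A,\qquad
P_t^\star=Q_t+A^\top P_{t+1}^\star A-K_t^{\star\top}H_tK_t^\star .
$$

The matrices $P_t^\star$ and $H_t$ are positive definite, and $\boldsymbol K^\star$ is the optimal policy. The value matrices of a general policy are given by $P_T^{\boldsymbol K}=Q_T$ and

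$$
P_t^{\boldsymbol K}=Q_t+K_t^\top R_tK_t+(A-BK_t)^\top P_{t+1}^{\boldsymbol K}(A-BK_t). \tag{1}
$$

Thus $P_{t+1}^{\boldsymbol K}$ is a polynomial in the later gains $K_{t+1},\dots,K_{T-1}$, and $P_{t+1}^{\boldsymbol K^\star}=P_{t+1}^\star$.

Let $\Sigma_t^{\boldsymbol K}=\mathbb E[x_tx_t^\top]$ under $\boldsymbol K$. Since

$$
\Sigma_{t+1}^{\boldsymbol K}=(A-BK_t)\Sigma_t^{\boldsymbol K}(A-BK_t)^\top+\mathbb E[\omega_0\omega_0^\top],
$$

there is $\sigma_0>0$ such that

$$
\Sigma_t^{\boldsymbol K}\succeq\sigma_0I\qquad\text{for all }t\text{ and }\boldsymbol K. \tag{2}
$$

## 3 Policy gradient descent for LQ RL

### 3.1 The model-based method

Define

$$
E_t(K,P)=(R_t+B^\top PB)K-B^\top PA .
$$

The objective equals $\operatorname{tr}(P_t^{\boldsymbol K}\Sigma_t^{\boldsymbol K})$ plus terms that do not involve $K_t$, and $\Sigma_t^{\boldsymbol K}$ depends only on the earlier gains. Differentiating (1) gives

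$$
\nabla_tC(\boldsymbol K)=2E_t(K_t,P_{t+1}^{\boldsymbol K})\,\Sigma_t^{\boldsymbol K}. \tag{3}
$$

The recursion of [13, equation (8)] replaces the second-moment matrix by a sample:

$$
K_t^{\ell+1}=K_t^\ell-2\eta_\ell\,E_t(K_t^\ell,P_{t+1}^\ell)\,x_t^\ell(x_t^\ell)^\top,
\qquad 0\le t<T,\quad \ell\ge1. \tag{4}
$$

Here $P_{t+1}^\ell=P_{t+1}^{\boldsymbol K^\ell}$. Our proof also covers the easier version in which $P_{t+1}^\ell=P_{t+1}^\star$ throughout. We write $\bar K_t^n=n^{-1}\sum_{\ell=1}^nK_t^\ell$.

**Lemma 3.1 (Gradient identity).** *For all $K$ and $P$,*

$$
E_t(K,P)=H_t(K-K_t^\star)+B^\top(P-P_{t+1}^\star)(BK-A).
$$

*In particular, $E_t(K_t^\star,P_{t+1}^\star)=0$.*

*Proof.* We have $E_t(K,P)=R_tK+B^\top P(BK-A)$. At $P=P_{t+1}^\star$ this equals $H_tK-H_tK_t^\star$. Subtract the two expressions. ∎

### 3.2 The model-free method

The zeroth-order method fixes $r>0$ and $m\ge1$ and iterates

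$$
\tilde K_t^{\ell+1}=\tilde K_t^\ell-\eta_\ell\,g_t^\ell(\tilde{\boldsymbol K}^\ell),
\qquad
g_t^\ell(\boldsymbol K)=\frac3{r^2m}\sum_{i=1}^m\big(c^{\ell,i}(\boldsymbol K+U_t^{\ell,i})-c^{\ell,i}(\boldsymbol K)\big)U_t^{\ell,i}. \tag{5}
$$

Each $c^{\ell,i}$ is the trajectory cost for one draw of $(x_0,\omega_0,\dots,\omega_{T-1})$. The matrix $U_t^{\ell,i}$ is independent of this draw and is added to block $t$ only. Its entries are independent and uniform on $[-r,r]$. Everything is drawn afresh at each iteration.

## 4 Theoretical properties

Let $(\mathcal F_\ell)$ be a filtration such that $\boldsymbol K^1$ is $\mathcal F_1$-measurable and $x_t^\ell$ is $\mathcal F_{\ell+1}$-measurable. Write $\mathbb E_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$.

**Assumption 4.1 (Step sizes).** $\eta_\ell=c_0\ell^{-\alpha}$, where $c_0>0$ and $0<\alpha<1$.

**Assumption 4.2 (Sampling).** There are $\sigma>0$ and identically distributed integrable variables $Z_\ell$, with $Z_\ell$ independent of $\mathcal F_\ell$, such that

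$$
\mathbb E_\ell\big[x_t^\ell(x_t^\ell)^\top\big]\succeq\sigma I,\qquad \|x_t^\ell\|^2\le Z_\ell
\qquad\text{for all }t,\ell .
$$

In [13], $\alpha\in[1/2,1)$ and the states are sampled i.i.d. from laws $\mathcal P_t$ generated by the dynamics. By (2), Assumption 4.2 then holds with $\sigma=\sigma_0$ and $Z_\ell=\sum_t\|x_t^\ell\|^2$. Our assumptions therefore include that setting. We do not need the stabilizability assumption of [13].

### 4.1 Asymptotic theory for model-based PG

**Theorem 4.3 (Limit theorem for model-based LQ RL).** *Under Assumptions 2.1, 4.1 and 4.2, for every initial policy and every $t$, the iterates (4) satisfy*

$$
\sum_{\ell=1}^\infty\|K_t^\ell-K_t^\star\|<\infty\qquad\text{almost surely}. \tag{6}
$$

*In particular, for i.i.d. samples $x_t^\ell\sim\mathcal P_t$,*

$$
\frac1{\sqrt n}\sum_{\ell=1}^n\operatorname{vec}\{K_t^\ell-K_t^\star\}\xrightarrow{d}\mathcal N(0,G_t^{-1}S_tG_t^{-1}), \tag{7}
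$$

*where, with $x_t\sim\mathcal P_t$,*

$$
G_t=\mathbb E[x_tx_t^\top]\otimes H_t,\qquad
S_t=\mathbb E[\xi_t\xi_t^\top],\qquad
\xi_t=\operatorname{vec}\{E_t(K_t^\star,P_{t+1}^\star)x_tx_t^\top\}.
$$

*Moreover, $S_t=0$ and the left side of (7) tends to zero almost surely.*

Statement (7) is [13, Theorem 5.4].

**Remark 4.4.** The argument $P$ of $E_t$ is suppressed in [13]. The vanishing of $S_t$ does not depend on our choice of notation. If $K_t^\star$ is a zero of the mean update for some $P$, then $E_t(K_t^\star,P)\,\mathbb E[x_tx_t^\top]=0$. The second factor is invertible, so $E_t(K_t^\star,P)=0$.

**Corollary 4.5 (Averaged policy and objective loss).** *Under the assumptions of Theorem 4.3, let $\boldsymbol L=\sum_{\ell\ge1}(\boldsymbol K^\ell-\boldsymbol K^\star)$. Almost surely,*

$$
n(\bar{\boldsymbol K}^n-\boldsymbol K^\star)\to\boldsymbol L,
\qquad
2n^2\big(C(\bar{\boldsymbol K}^n)-C(\boldsymbol K^\star)\big)\to\nabla^2C(\boldsymbol K^\star)[\boldsymbol L,\boldsymbol L].
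$$

One may also draw the states from a fresh trajectory of the current policy, so that their law changes with $\ell$.

**Corollary 4.6 (On-policy sampling).** *Under Assumptions 2.1 and 4.1 and on-policy sampling, (6) holds almost surely on the event $\{\sup_\ell\|\boldsymbol K^\ell\|<\infty\}$.*

Boundedness is necessary for (6), so this identifies the event on which (6) holds. Example 1 shows that boundedness can fail under on-policy sampling.

### 4.2 Consequences for the bootstrap

The online bootstrap [4, 13] runs (4) on the same states with $\eta_\ell$ replaced by $\eta_\ell W_\ell$. The weights $W_\ell$ are i.i.d., positive, of mean and variance one, and independent of the data. Denote the resulting iterates by $K_t^{\ell,\prime}$.

**Corollary 4.7 (Bootstrap iterates).** *Under the assumptions of Theorem 4.3, (6) also holds for $K_t^{\ell,\prime}$. Hence $\sqrt n(\bar K_t^{n,\prime}-\bar K_t^n)\to0$ almost surely.*

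The bootstrap law and the sampling law thus have the same weak limit. Because that limit is a point mass, they need not be close in Kolmogorov distance. Example 2 shows that the Kolmogorov consistency stated in [13, Theorem 5.10] fails in general.

### 4.3 Asymptotic theory for zeroth-order PG

In (5) the noise does not vanish at the optimum, and a genuine Gaussian limit appears. The matrices of [13, Theorem 5.6] are

$$
\tilde G_t=\Sigma_t^{\boldsymbol K^\star}\otimes H_t,\qquad
\tilde S_t=\frac{r^4}9\,\mathbb E\big[\operatorname{vec}\{g_t^1(\boldsymbol K^\star)\}\operatorname{vec}\{g_t^1(\boldsymbol K^\star)\}^\top\big].
$$

Since $\tilde S_t$ involves squares of quadratic costs, we assume fourth moments to make it finite.

**Theorem 4.8 (Asymptotic expansion for model-free LQ RL).** *Suppose that Assumptions 2.1 and 4.1 hold, that $x_0$ and $\omega_0$ have finite fourth moments, and that the initial policy is deterministic. Define $\rho_n$ by*

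$$
\frac1{\sqrt n}\sum_{\ell=1}^n\operatorname{vec}\{\tilde K_t^\ell-K_t^\star\}
=-\frac{\tilde G_t^{-1}}{2\sqrt n}\sum_{\ell=1}^n\operatorname{vec}\{g_t^\ell(\boldsymbol K^\star)\}+\rho_n .
$$

*The first term on the right converges in law to $\mathcal N\big(0,\frac9{4r^4}\tilde G_t^{-1}\tilde S_t\tilde G_t^{-1}\big)$. Furthermore:*

*(a) If only stage $t$ is updated and the other gains are optimal, then $\rho_n\to0$ in probability.*

*(b) If all stages are updated and $\alpha>1/2$, then $\rho_n\mathbf 1\{\sup_\ell\|\tilde{\boldsymbol K}^\ell\|<\infty\}\to0$ in probability.*

**Remark 4.9.** The factor $9/(4r^4)$ comes from the constants in (3) and (5), and is missing from [13, Theorem 5.6]. For simultaneous zeroth-order updates we claim nothing at $\alpha=1/2$ or off the event of boundedness, so part (b) is narrower than the statement printed there. The proof uses the classical summation by parts, as in [11].

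## 5 Scalar examples

In both examples, $d=p=1$, $A=0$ and $B=Q_t=R_t=1$, and $x_0$ and the $\omega_t$ are independent uniform signs. Then $\boldsymbol K^\star=0$, and the model assumptions of [13] hold.

**Example 1 (On-policy sampling can diverge).** Let $T=2$. With on-policy states, (4) becomes

$$
K_0^{\ell+1}=\big[1-4\eta_\ell\big(1+(K_1^\ell)^2\big)\big]K_0^\ell,\qquad
K_1^{\ell+1}=\big[1-4\eta_\ell(\omega_0^\ell-K_0^\ell x_0^\ell)^2\big]K_1^\ell .
$$

Put $\nu_\ell=\min_t|K_t^\ell|$. If $\nu_\ell\ge2$ and $\eta_\ell\nu_\ell^2\ge3$, both brackets are at most $-2$, so $\nu_{\ell+1}\ge2\nu_\ell$. Since $\eta_{\ell+1}\ge\eta_\ell/2$, both conditions persist. For large initial gains the iterates therefore grow at least geometrically on every sample path. The normalized sums in (7) cannot be tight, since otherwise $K_t^n/\sqrt n$ would be tight too.

**Example 2 (The bootstrap in Kolmogorov distance).** Let $T=1$ and $K_0^1=K_0^{1,\prime}=1$, and use exponential weights. Then

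$$
K_0^{\ell+1}=(1-4\eta_\ell)K_0^\ell,\qquad K_0^{\ell+1,\prime}=(1-4\eta_\ell W_\ell)K_0^{\ell,\prime}.
$$

The first sequence is deterministic, so the sampling law is a point mass. For $n\ge2$, the bootstrap average is affine in $W_{n-1}$ with an almost surely nonzero slope, so the bootstrap law has no atoms. The Kolmogorov distance between the two laws is therefore at least $1/2$ for every $n\ge2$.

If $c_0<1/4$, all $K_0^\ell$ are positive and $\boldsymbol L\ge1$. Thus the rate $1/n$ in Corollary 4.5 is attained.

## 6 Conclusion

The model-based limit theorem of [13] follows from a stronger and more elementary fact: summability of the error passes backward from each stage to the preceding one. The averaged policy converges at rate $1/n$, and its Gaussian limit at scale $n^{-1/2}$ is degenerate. Confidence intervals based on a nondegenerate Gaussian limit require noise that persists at the optimum, as it does for the zeroth-order method.

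## Appendix A. Proof of Theorem 4.3

Fix $t$. Write $H=H_t$, $\Delta_\ell=K_t^\ell-K_t^\star$, $a_\ell=\|\Delta_\ell\|$, $X_\ell=x_t^\ell(x_t^\ell)^\top$ and $\gamma=\sigma\lambda_{\min}(H)>0$. By (4) and Lemma 3.1,

$$
\Delta_{\ell+1}=\big(\Delta_\ell-2\eta_\ell H\Delta_\ell X_\ell\big)
-2\eta_\ell B^\top(P_{t+1}^\ell-P_{t+1}^\star)(BK_t^\ell-A)X_\ell . \tag{8}
$$

**Step 1: the first term contracts in mean.** For matrices $D$ and $V$ with $\|D\|=1$,

$$
\|D-V\|\le1-\langle D,V\rangle+2\min\{\|V\|^2,\|V\|\}. \tag{9}
$$

The bound with $\|V\|^2$ follows from $\|D-V\|\le\frac12(1+\|D-V\|^2)$. The bound with $\|V\|$ follows from $\|D-V\|\le1+\|V\|$ and $\langle D,V\rangle\le\|V\|$.

On $\{a_\ell>0\}$, take $D=\Delta_\ell/a_\ell$ and $V=2\eta_\ell HDX_\ell$. Assumption 4.2 gives

$$
\mathbb E_\ell\langle D,V\rangle=2\eta_\ell\operatorname{tr}\big(D^\top HD\,\mathbb E_\ell X_\ell\big)\ge2\gamma\eta_\ell,
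\qquad \|V\|\le\eta_\ell Y_\ell,
$$

where $Y_\ell=2\|H\|Z_\ell$. Hence (9) yields

$$
\mathbb E_\ell\|D-V\|\le1-2\gamma\eta_\ell+2\eta_\ell\,\mathbb E\min\{\eta_\ell Y_1^2,Y_1\}.
$$

The last expectation tends to zero by dominated convergence. So there is a deterministic $\ell_0\ge2$ such that

$$
\mathbb E_\ell\|\Delta_\ell-2\eta_\ell H\Delta_\ell X_\ell\|\le(1-\gamma\eta_\ell)a_\ell
\qquad(\ell\ge\ell_0).
$$

This also holds when $a_\ell=0$. To bound the second term of (8), put

$$
\delta_\ell=\kappa\,\|P_{t+1}^\ell-P_{t+1}^\star\|,\qquad
\kappa=2\|B\|\big(\|B\|+\|BK_t^\star-A\|\big)\,\mathbb EZ_1 .
$$

Then $\delta_\ell$ is $\mathcal F_\ell$-measurable, and the triangle inequality gives

$$
\mathbb E_\ell a_{\ell+1}\le(1-\gamma\eta_\ell)a_\ell+\eta_\ell\delta_\ell(1+a_\ell)
\qquad(\ell\ge\ell_0). \tag{10}
$$

**Step 2: if $\sum\delta_\ell<\infty$ almost surely, then $\sum a_\ell<\infty$ almost surely.** Since $\alpha<1$, we may increase $\ell_0$ so that $\eta_\ell^{-1}-\eta_{\ell-1}^{-1}\le\gamma/3$ for $\ell\ge\ell_0$. Put $v_\ell=a_\ell/\eta_{\ell-1}$ and divide (10) by $\eta_\ell$. This gives

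$$
\mathbb E_\ell v_{\ell+1}+\frac\gamma3a_\ell\le v_\ell+\delta_\ell
\qquad\text{on }\{\delta_\ell\le\gamma/3\}. \tag{11}
$$

Fix $k\ge\ell_0$. For $\ell\ge k$, let $I_\ell$ be the indicator of $\{\delta_k+\dots+\delta_\ell\le\gamma/3\}$. It is $\mathcal F_\ell$-measurable, $I_{\ell+1}\le I_\ell$, and $\sum_{\ell\ge k}I_\ell\delta_\ell\le\gamma/3$. Multiplying (11) by $I_\ell$ and conditioning on $\mathcal F_k$, we get

$$
\mathbb E_k[I_{\ell+1}v_{\ell+1}]+\frac\gamma3\,\mathbb E_k[I_\ell a_\ell]
\le\mathbb E_k[I_\ell v_\ell]+\mathbb E_k[I_\ell\delta_\ell].
$$

All terms are almost surely finite, by induction on $\ell$. The sum over $\ell$ telescopes to

$$
\frac\gamma3\,\mathbb E_k\sum_{\ell\ge k}I_\ell a_\ell\le v_k+\frac\gamma3<\infty .
$$

Thus $\sum a_\ell<\infty$ almost surely on the event $\{\sum_{\ell\ge k}\delta_\ell\le\gamma/3\}$, where every $I_\ell$ equals one. The union of these events over $k$ has probability one.

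**Step 3: backward induction.** For $t=T-1$ we have $P_T^\ell=P_T^\star$, so $\delta_\ell=0$ and Step 2 gives (6).

Suppose that (6) holds at all stages $s>t$. The gains at those stages are then bounded along almost every sample path. The matrix $P_{t+1}^{\boldsymbol K}$ is a polynomial in those gains, so it is Lipschitz on bounded sets. Hence

$$
\delta_\ell\le\Lambda\sum_{s>t}\|K_s^\ell-K_s^\star\|\qquad\text{for all }\ell,
$$

with an almost surely finite random constant $\Lambda$. Therefore $\sum\delta_\ell<\infty$ almost surely, and Step 2 gives (6) at stage $t$.

Finally, the left side of (7) has norm at most $n^{-1/2}\sum_{\ell\ge1}a_\ell$, which tends to zero almost surely. The matrix $G_t$ is positive definite, and $\xi_t=0$ by Lemma 3.1. So $S_t=0$, and $\mathcal N(0,G_t^{-1}S_tG_t^{-1})$ is the point mass at zero. This proves (7). ∎

## Appendix B. Proofs of the complements

**Proof of Corollary 4.5.** The first limit follows from (6). By (3) and Lemma 3.1, $\nabla C(\boldsymbol K^\star)=0$. Taylor's formula for the polynomial $C$ gives the second limit. ∎

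**Proof of Corollary 4.6.** Fix an integer $N$. Modify the sampling so that the trajectory uses $\boldsymbol K^\ell$ when $\|\boldsymbol K^\ell\|\le N$, and the zero policy otherwise. By (2) and linearity of the dynamics, Assumption 4.2 holds with

$$
Z_\ell=M_N\Big(\|x_0^\ell\|^2+\sum_s\|\omega_s^\ell\|^2\Big)
$$

for some constant $M_N$. The modified iterates therefore satisfy (6). They coincide with the original iterates on $\{\sup_\ell\|\boldsymbol K^\ell\|\le N\}$. Take the union over $N$. ∎

**Proof of Corollary 4.7.** The bootstrap recursion is (4) with states $\sqrt{W_\ell}\,x_t^\ell$. After adjoining $W_1,\dots,W_{\ell-1}$ to $\mathcal F_\ell$, these states satisfy Assumption 4.2 with the same $\sigma$ and with $W_\ell Z_\ell$ in place of $Z_\ell$. ∎

**Proof of Theorem 4.8.** The cost $c$ is a polynomial in $\boldsymbol K$ with square-integrable coefficients, and has degree at most two in each block. Hence $g_s^\ell$ is a polynomial with square-integrable coefficients and is affine in $K_s$. The perturbations are symmetric and their entries have variance $r^2/3$, so

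$$
\mathbb Eg_s^\ell(\boldsymbol K)=\nabla_sC(\boldsymbol K).
$$

In particular, the $g_t^\ell(\boldsymbol K^\star)$ are i.i.d. and centered. The classical central limit theorem gives the first assertion.

*Bounds on the gradient.* In case (a), let $\mathcal K=\{\boldsymbol K:K_s=K_s^\star\text{ for }s\ne t\}$. In case (b), let $\mathcal K$ be the ball of radius $N$ about $\boldsymbol K^\star$. Write $\boldsymbol\Delta=\boldsymbol K-\boldsymbol K^\star$, with blocks $\Delta_s$. There are constants $\mu,M>0$ such that, for every updated stage $s$ and every $\boldsymbol K\in\mathcal K$,

$$
\langle\Delta_s,\nabla_sC(\boldsymbol K)\rangle\ge\mu\|\Delta_s\|^2-M\sum_{j>s}\|\Delta_j\|^2, \tag{12}
$$

$$
\big\|\nabla_sC(\boldsymbol K)-2H_s\Delta_s\Sigma_s^{\boldsymbol K^\star}\big\|\le M\|\boldsymbol\Delta\|^2, \tag{13}
$$

$$
\mathbb E\|g_s^1(\boldsymbol K)-g_s^1(\boldsymbol K^\star)\|^2\le M\|\boldsymbol\Delta\|^2,
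\qquad \mathbb E\|g_s^1(\boldsymbol K)\|^2\le M(1+\|\Delta_s\|^2). \tag{14}
$$

In case (a), the left side of (13) is zero by (3) and Lemma 3.1, and $g_t^1$ is affine on $\mathcal K$. This gives (12)–(14).

In case (b), (14) holds because $g_s^1$ is a polynomial and $\mathcal K$ is bounded. Completing the square in (1) gives

$$
P_j^{\boldsymbol K}-P_j^\star=\Delta_j^\top H_j\Delta_j+(A-BK_j)^\top(P_{j+1}^{\boldsymbol K}-P_{j+1}^\star)(A-BK_j).
$$

So $\|P_{s+1}^{\boldsymbol K}-P_{s+1}^\star\|=O(\sum_{j>s}\|\Delta_j\|^2)$ on $\mathcal K$. By (3) and Lemma 3.1,

$$
\nabla_sC(\boldsymbol K)=2H_s\Delta_s\Sigma_s^{\boldsymbol K}+O\Big(\sum_{j>s}\|\Delta_j\|^2\Big).
$$

Now (12) follows from (2), and (13) follows because $\Sigma_s^{\boldsymbol K}$ is Lipschitz on $\mathcal K$.

*Mean-square error.* Let $J_\ell$ be the indicator that the first $\ell$ iterates lie in $\mathcal K$. Put $\Delta_s^\ell=\tilde K_s^\ell-K_s^\star$ and $b_{s,\ell}=\mathbb E[J_\ell\|\Delta_s^\ell\|^2]$. For an updated stage $s$, expanding the square in (5) and using (12) and (14) gives

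$$
b_{s,\ell+1}\le(1-2\mu\eta_\ell+M\eta_\ell^2)b_{s,\ell}+2M\eta_\ell\sum_{j>s}b_{j,\ell}+M\eta_\ell^2 .
$$

Suppose that $b_{j,\ell}=O(\eta_\ell)$ for all $j>s$. Since $\eta_\ell/\eta_{\ell+1}=1+o(\eta_\ell)$, the ratio $q_\ell=b_{s,\ell}/\eta_\ell$ eventually satisfies

$$
q_{\ell+1}\le(1-\mu\eta_\ell)q_\ell+M'\eta_\ell\le\max\{q_\ell,M'/\mu\}
$$

for some constant $M'$. Stages that are not updated have $b_{s,\ell}=0$. Backward induction therefore gives $b_{s,\ell}=O(\eta_\ell)$ for every $s$.

*The remainder.* Define

$$
e_\ell=g_t^\ell(\tilde{\boldsymbol K}^\ell)-g_t^\ell(\boldsymbol K^\star)-\nabla_tC(\tilde{\boldsymbol K}^\ell),
\qquad
f_\ell=\nabla_tC(\tilde{\boldsymbol K}^\ell)-2H_t\Delta_t^\ell\Sigma_t^{\boldsymbol K^\star}.
$$

Dividing (5) by $\eta_\ell$ and summing, we obtain

$$
2\sqrt n\,\tilde G_t\rho_n=\operatorname{vec}\Big\{\sum_{\ell=1}^n\frac{\Delta_t^\ell-\Delta_t^{\ell+1}}{\eta_\ell}-\sum_{\ell=1}^ne_\ell-\sum_{\ell=1}^nf_\ell\Big\}.
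$$

On the event that every $J_\ell$ equals one, we may replace $\Delta_t^\ell$, $e_\ell$ and $f_\ell$ by their products with $J_\ell$. The first sum then equals

$$
\frac{J_1\Delta_t^1}{\eta_1}-\frac{J_{n+1}\Delta_t^{n+1}}{\eta_n}+\sum_{\ell=2}^n\big(\eta_\ell^{-1}-\eta_{\ell-1}^{-1}\big)J_\ell\Delta_t^\ell ,
$$

which has expected norm $O(n^{\alpha/2})$. The $J_\ell e_\ell$ are martingale differences with second moments $O(\eta_\ell)$ by (14). By orthogonality, their sum has expected norm $O(n^{(1-\alpha)/2})$. The last sum is zero in case (a), and has expected norm $O(n^{1-\alpha})$ in case (b) by (13).

Each bound is $o(\sqrt n)$ in the stated range of $\alpha$. This proves (a), where $J_\ell\equiv1$. Letting $N\to\infty$ proves (b). ∎
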